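# Convergence in sup-norm of least-squares estimators on strongly localized bases: a short proof by local dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saumard proved that, on a D-dimensional linear model with a strongly localized basis, the least-squares estimator approaches the projection of the regression function at the rate $\sqrt{D\ln n/n}$ in sup-norm. We give a short proof of this theorem under its original assumptions. Each coefficient of the error depends on the error only through its restriction to the support of one basis function. Counting the dimensions of these restrictions shows that the sup-norm of the error is at most a noise term plus half of itself. The proof uses no Gram matrix, no auxiliary norm and no external concentration inequality. It also gives an explicit constant and a wider range of dimensions.

**Keywords:** Least-squares regression, random design, sup-norm, strongly localized basis, local dimension.

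## 1 Introduction

A least-squares estimator is defined by a quadratic criterion, yet a fine analysis of its quadratic risk often needs a uniform bound on its error. The Slope Heuristics of Birgé and Massart [4], extended to heteroscedastic regression on histograms by Arlot and Massart [1], are a case in point. To justify them on more general linear models, Saumard [12] refined the localized bases of [3] into *strongly localized bases* and established the rate $\sqrt{D\ln n/n}$ in sup-norm. Navarro and Saumard [10] later developed this approach, deriving the sup-norm bound from a representation formula for functionals of M-estimators.

The proof in [12] first reduces the problem to comparing the empirical contrast inside and outside a ball. Two lemmas based on Bernstein's inequality control the $D$ noise coefficients and the $D^2$ entries of the empirical Gram matrix. A weighted block norm is then put on the coefficients, and the induced matrix norm is estimated. Finally, the Gram matrix is inverted by a Neumann series, and a concavity argument locates the estimator. Starting from the normal equations would remove the first and last steps, but would leave the matrix analysis in the auxiliary norm.

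The purpose of this paper is to remove that analysis as well. For a basis function $\varphi_k$ of the model $M$, we consider the dimension $d_k$ of the space $\varphi_kM$. One deviation bound on these spaces lets us work in the sup-norm from beginning to end. The probabilistic argument holds for any bounded orthonormal basis, and the multiscale structure enters only in a final count of the $d_k$.

Sup-norm bounds for series estimators are also due to Huang [8], Belloni et al. [2] and Chen and Christensen [7]. They go through the empirical Gram matrix, and their sharp forms use the sup-norm stability of projections onto spaces such as splines or wavelets. Maran and Szepesvári [9, Theorem 2] treat general features on a finite design space. In the present scaling their remainder is of order $D^{3/2}/n$ up to logarithms, which exceeds the target rate when $D\gg\sqrt n$. Closer in spirit, the local perturbation method of Peng [11] pays for the complexity of a class of perturbations rather than that of the whole model.

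Our tools are classical. Absorbing a small multiple of the error is a standard device. Lemma 3 is the usual consequence of Bernstein's inequality and a volumetric covering. We prove it directly by averaging exponential moments, as in PAC-Bayesian theory [6], and by shrinking a convex body towards one of its points, as Blum and Kalai [5] do for portfolios. Our contribution is the reduction of Saumard's theorem to the local dimensions $d_k$.

Section 2 fixes the notation and Section 3 gives the identity behind the proof. The results are stated in Section 4, and Section 5 recalls their use in model selection. The proofs are in Section 6.

## 2 Regression Framework

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with law $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space and

$$Y=s_*(X)+\sigma(X)\varepsilon,\qquad \mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]=1 .$$

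Let $P^X$ be the law of $X$, and assume $s_*\in L_2(P^X)$. We write $P_n$ for the empirical measure and

$$\nu=P_n-P .$$

The model $M$ is a linear space of functions on $\mathcal X$, with a basis $(\varphi_k)_{k=1}^D$ that is orthonormal in $L_2(P^X)$. Let $s_M$ be the orthogonal projection of $s_*$ onto $M$, and let $s_n$ be any minimizer over $M$ of $\sum_i(Y_i-s(X_i))^2$. The error and the residual are

$$g=s_n-s_M,\qquad \rho(x,y)=y-s_M(x).$$

As in [12], the boundedness assumption concerns $\psi_{1,M}=-2\rho$.

**(Ab)** For some $A_{1,M}>0$, we have $|\psi_{1,M}(X,Y)|\le A_{1,M}$ almost surely.

Throughout, $\|\cdot\|_\infty$ may be read as the supremum or as the $P^X$-essential supremum. The proofs are the same.

## 3 The problem of convergence in sup-norm

The normal equations for $s_n$ and for $s_M$ are

$$P_n\big(\varphi_k(\rho-g)\big)=0\qquad\text{and}\qquad P(\varphi_k\rho)=0,\qquad k=1,\dots,D.$$

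Hence the $k$-th coefficient of $g$ is $P(\varphi_kg)=\nu\big(\varphi_k(\rho-g)\big)$, that is,

$$g=\sum_{k=1}^D\nu(\varphi_k\rho)\,\varphi_k-\sum_{k=1}^D\nu(\varphi_kg)\,\varphi_k. \tag{1}$$

The first sum involves only $D$ fixed functions $\varphi_k\rho$ and gives the rate. We shall bound the second by $\|g\|_\infty/2$. The function $\varphi_kg$ is random, but it lies in the fixed space

$$\varphi_kM=\{\varphi_ks\ ;\ s\in M\}.$$

We call $d_k=\dim(\varphi_kM)$ the *local dimension* of $M$ at $\varphi_k$. The products $\varphi_k\varphi_l$ span $\varphi_kM$, so $d_k$ is at most the number of basis functions whose support meets that of $\varphi_k$.

## 4 Results

### 4.1 Strongly localized basis

The structural assumption of [12] is the following.

**(Aslb)** There are constants $r_M,A_c>0$, a partition $(\Pi_i)_{i=1}^p$ of $\{1,\dots,D\}$ and numbers $0<A_1\le\dots\le A_p$ such that

$$\sum_{i=1}^p\sqrt{A_i}\le r_M\sqrt D, \tag{2}$$

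$$\Big\|\sum_{k=1}^D\beta_k\varphi_k\Big\|_\infty\le r_M\sum_{i=1}^p\sqrt{A_i}\,\max_{k\in\Pi_i}|\beta_k|\qquad\text{for all }\beta\in\mathbb R^D, \tag{3}$$

and, for all $i,j$ and all $k\in\Pi_i$,

$$\operatorname{Card}\{l\in\Pi_j\ ;\ \operatorname{Support}(\varphi_k)\cap\operatorname{Support}(\varphi_l)\ne\emptyset\}\le A_c\,(A_jA_i^{-1}\vee1). \tag{4}$$

### 4.2 Structural theorems

The first statement is Theorem 1 of [12], with an explicit constant.

**Theorem 1** *Let $\alpha,A_+>0$. Assume (Aslb), (Ab) and*

$$\max\{D,\,p^2A_p\}\le A_+\frac{n}{(\ln n)^2}. \tag{5}$$

*Then, for all $n\ge n_0(A_+,A_c,r_M,\alpha)$,*

$$\mathbb P\left(\|s_n-s_M\|_\infty\ge 5A_{1,M}\,r_M^2\sqrt{\alpha+1}\,\sqrt{\frac{D\ln n}{n}}\right)\le n^{-\alpha}. \tag{6}$$

We obtain it from a bound in which no scales appear. Set

$$\Lambda=\Big\|\sum_{k=1}^D|\varphi_k|\Big\|_\infty .$$

**Theorem 2** *Let $u>0$. Assume (Ab) and*

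$$\Big\|\sum_{k=1}^D\sqrt{d_k+u}\;|\varphi_k|\Big\|_\infty\le\frac{\sqrt n}{8}. \tag{7}$$

*Then, with probability at least $1-3De^{-u}$, every least-squares estimator on $M$ satisfies*

$$\|s_n-s_M\|_\infty\le4A_{1,M}\,\Lambda\sqrt{\frac un}.$$

Condition (5) is stronger than the proof requires. Inequality (10) below shows that (6) holds for every $n\ge3$ such that

$$\max\{D\ln n,\ p^2A_p\}\le c\,n, \tag{8}$$

where $c>0$ depends only on $A_c$, $r_M$ and $\alpha$.

### 4.3 Examples

**Histograms.** For the normalized indicators of the cells $I$ of a partition, $d_k=1$ and $\Lambda^{-2}=\min_IP^X(I)$. Condition (7) asks that every cell contain at least $64(1+u)$ observations in expectation.

**Piecewise polynomials.** For polynomials of degree at most $q$ on intervals, with a basis built cell by cell, $d_k\le q+1$. Condition (7) holds whenever $n\ge64(q+1+u)\Lambda^2$.

**Wavelet expansions.** For the Haar bases of [12] and the periodized wavelet bases of [10], $p$ is of order $\ln D$ and $A_p$ is of order $D$. Condition (5) allows $D$ up to order $n/(\ln n)^4$, while (8) allows order $n/(\ln n)^2$. Another basis may do better for a particular space: the Haar model, for instance, is also a histogram model.

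## 5 Application to model selection

The excess risk bounds and the Slope Heuristics in [12, Theorems 8–11] use Theorem 1 only through its statement. Our constant and our threshold $n_0$ depend on the same parameters as in [12]. The proof below can therefore replace the original one in these applications.

## 6 Proof of Theorem 1

We need one lemma. A symmetric convex body is a compact convex set $B=-B$ with nonempty interior.

**Lemma 3** *Let $t>0$, and let $B$ be a symmetric convex body in a $d$-dimensional space of measurable functions. Assume that every $h\in B$ satisfies $Ph^2\le1$ and $t|h|\le1$ $P$-almost surely. Then*

$$\mathbb P\Big(\max_{h\in B}|\nu(h)|>4t\Big)\le2^de^{-nt^2}.$$

**Proof of Lemma 3.** Let $\mu$ be the uniform probability on $B$, and set

$$W=\int_Be^{nt\nu(h)}\,d\mu(h).$$

Since $e^v\le1+v+v^2$ for $|v|\le1$, each $h\in B$ satisfies $Pe^{th}\le e^{tPh+t^2}$. Independence and Fubini's theorem give $\mathbb EW\le e^{nt^2}$.

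For any $h_0\in B$, the set $(h_0+B)/2$ lies in $B$. Restricting the integral to this set and changing variables,

$$W\ge2^{-d}\int_Be^{nt\nu(h_0+h)/2}\,d\mu(h)\ge2^{-d}e^{nt\nu(h_0)/2}.$$

The last step is Jensen's inequality, as $\int_B\nu(h)\,d\mu(h)=0$ by symmetry. On the event of the lemma, some $h_0\in B$ has $\nu(h_0)>4t$, so that $W\ge2^{-d}e^{2nt^2}$. Markov's inequality concludes the proof. ■

**Proof of Theorem 2.** Put $A=A_{1,M}/2$, $t=\sqrt{u/n}$ and $t_k=\sqrt{(d_k+u)/n}$. Condition (7) reads $\big\|\sum_kt_k|\varphi_k|\big\|_\infty\le1/8$. In particular, $t\|\varphi_k\|_\infty\le t_k\|\varphi_k\|_\infty\le1$.

For each $k$, apply Lemma 3 to

- the segment with endpoints $\pm\varphi_k\rho/A$, with parameter $t$;
- the body $\{\varphi_ks\ ;\ s\in M,\ \|s\|_\infty\le1\}$ in $\varphi_kM$, with parameter $t_k$.

The lemma applies because every $h$ in these sets satisfies $|h|\le|\varphi_k|$ almost surely, and $P\varphi_k^2=1$. The exceptional probabilities are at most $2e^{-u}$ and $2^{d_k}e^{-d_k-u}\le e^{-u}$. Thus, with probability at least $1-3De^{-u}$,

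$$|\nu(\varphi_k\rho)|\le4At\quad\text{and}\quad|\nu(\varphi_ks)|\le4t_k\|s\|_\infty\qquad\text{for all }k\text{ and all }s\in M.$$

On this event, take $s=g$ and use (1):

$$\|g\|_\infty\le4At\Lambda+4\|g\|_\infty\Big\|\sum_kt_k|\varphi_k|\Big\|_\infty\le4At\Lambda+\tfrac12\|g\|_\infty .$$

The $\varphi_k$ are bounded, so $\|g\|_\infty$ is finite. Hence $\|g\|_\infty\le8At\Lambda$. ■

**Proof of Theorem 1.** We bound $\Lambda$ and check (7). Write $r=r_M$ and $a_i=\sqrt{A_i}$. Maximizing over the signs of the coefficients in (3) gives

$$\Big\|\sum_kc_k|\varphi_k|\Big\|_\infty\le r\sum_ia_i\max_{k\in\Pi_i}c_k\qquad\text{for all }c_1,\dots,c_D\ge0. \tag{9}$$

In particular $\|\varphi_k\|_\infty\le ra_p$ and, by (2), $\Lambda\le r^2\sqrt D$. Therefore

$$D=P\sum_k\varphi_k^2\le ra_p\Lambda\le r^3a_p\sqrt D,\qquad\text{so that}\qquad\sum_ia_i\le r\sqrt D\le r^4a_p .$$

For $k\in\Pi_i$, summing (4) over $j$ gives $A_id_k\le A_c\sum_j(A_i\vee A_j)$. Hence $a_i\sqrt{d_k}\le\sqrt{A_c}\sum_j(a_i+a_j)$, and (9) yields

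$$\Big\|\sum_k\sqrt{d_k+u}\;|\varphi_k|\Big\|_\infty\le2r\sqrt{A_c}\;p\sum_ia_i+\Lambda\sqrt u\le2r^5\sqrt{A_c\,p^2A_p}+r^2\sqrt{Du}. \tag{10}$$

Take $u=(\alpha+1)\ln n$. By (5), the right-hand side of (10) is at most

$$\sqrt{A_+n}\left(\frac{2r^5\sqrt{A_c}}{\ln n}+r^2\sqrt{\frac{\alpha+1}{\ln n}}\right).$$

For $n\ge n_0(A_+,A_c,r,\alpha)$, this is at most $\sqrt n/8$, and also $3D\le n$. Theorem 2 then shows that, outside an event of probability at most $3Dn^{-\alpha-1}\le n^{-\alpha}$,

$$\|s_n-s_M\|_\infty\le4A_{1,M}\,r^2\sqrt{\alpha+1}\,\sqrt{\frac{D\ln n}{n}} .$$

This implies (6). ■
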